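# MATCHING THE ORACLE AT A LARGER SAMPLE SIZE IN DENSITY DECONVOLUTION WITH NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study $L_2$ estimation of a density observed with standard normal measurement error. Rules for tuning the Smoothness-Penalized Deconvolution (SPeD) estimator are judged against an oracle who knows the best penalty. We ask for the largest $m$ such that $n$ observations suffice, asymptotically, to do as well as this oracle does with $m$. For sub-Gaussian targets of scale $\tau$, and allowing a polynomially small additive remainder, the answer is $m=n^{\kappa(\tau)+o(1)}$, where $\kappa(\tau)=2\cosh\theta\,\tanh(\theta/2)/\theta>1$ and $\cosh\theta=1+\tau^{-2}$. The same exponent marks how far ahead the risk curve of SPeD can be estimated. A related formula gives the minimax exponent for normal mixtures with known component variance and sub-Gaussian mixing distribution. We also construct one estimator that is told nothing about smoothness or tails. At every square-integrable sub-Gaussian density it matches the oracle with $n^{1+c}$ observations, with no remainder, for an explicit $c=c(\tau)>0$ that we do not claim is optimal. For heavier tails of regular form it attains the sharp threshold for $m$, which is $n(\log n)^{p/2-1+o(1)}$ for tails of order $x^{-p}$.

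*Key words and phrases:* Deconvolution, measurement error, oracle inequality, penalty parameter, risk estimation, sub-Gaussian tails

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+E$. The variable $X$ has an unknown pdf $f$, and $E$ is independent of $X$ with the standard normal pdf $g$. We wish to recover $f$ from a sample whose pdf is $h=g*f$. The SPeD estimator (Yang et al., 2020; Kent and Ruppert, 2024) does this with the help of a penalty parameter $\alpha$. The natural standard for a choice of $\alpha$ is the oracle risk $M_n(f)$, the smallest mean integrated squared error (MISE) over fixed $\alpha$.

Kent (2024) found that cross-validation, studied for kernel deconvolution by Hesse (1999) and Youndjé and Wells (2008), falls far short of this standard. His remedy separates two sample sizes. From $n$ observations, his stabilized criterion estimates the risk curve for a sample of size $m$, and the minimizer is then rescaled. For normal errors he proves consistency when $m$ is a power of $n$ below $n^{1/2}$. This suggests two questions. How large can $m$ be if any criterion is allowed? And for how large an $m$ can the oracle risk $M_m(f)$ be *attained* with $n$ observations?

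Earlier results on adaptation point to an answer below $n$. For normal errors, the oracle inequality of Comte, Rozenholc and Taupin (2006) inflates the variance by a logarithmic factor. Tsybakov (2000) showed that such a loss cannot be avoided in a severely ill-posed sequence model.

We show that for light-tailed targets the answer is far above $n$. The reason is that the errors of the empirical characteristic function at nearby frequencies are strongly dependent when $Y$ has light tails. Meanwhile the normal error damps the signal by about $e^{-T\delta}$ between frequencies $T$ and $T+\delta$. Frequencies that the oracle discards therefore reveal the noise in the frequencies that it keeps. Our results measure this effect.

- For sub-Gaussian targets, both questions have the answer $m=n^{\kappa(\tau)+o(1)}$ with $\kappa(\tau)>1$, when a polynomially small remainder is allowed (Theorem 1).
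- For normal mixtures with known component variance and sub-Gaussian mixing distribution, we find the minimax exponent. Every fixed-kernel estimator misses it (Theorem 2).
- One data-driven estimator satisfies an oracle inequality with leading constant $1+o(1)$ for all square-integrable densities (Theorem 3). It gains a power of $n$ in sample size at every sub-Gaussian one, without a remainder (Corollary 1).
- For heavier tails whose logarithm is regularly varying, and which are no heavier than a power, the gain of this estimator is optimal to first order (Theorem 4).

The classical rates of Fan (1991), Lacour (2006) and Butucea and Tsybakov (2008) are stated for classes defined by smoothness. Meister (2007) showed that compact support improves them. The closest recent work is by Kim and Sen (2026), on normal mixtures with component variance $s^2$. They obtain the leading exponent $s^2/(1+s^2)$, and they show it is minimax when the mixing distribution has tails of order $r<2$, where they also find the order of a subpolynomial correction. Their lower bound does not cover the sub-Gaussian case $r=2$. Theorem 2 shows that the exponent changes there.

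Several of our tools are borrowed. Hermite diagonalizations of normal convolution appear in Carrasco and Florens (2011) and Wager (2015), and Tuan and Hiep (2026) use Mehler's formula to recover normal mixtures from moments. Batenkov, Demanet and Mhaskar (2019) study the related problem of extrapolating entire functions from noisy values. Section 2.2 adapts Carleman's continuation formula (Aizenberg, 1993), produces a geometric mean as in Szegő's prediction theorem, and selects a cutoff by the method of Lepski (1991). The lower bounds use the constrained risk idea of Brown and Low (1996).

### 1.1 The Estimator and Its Oracle

Write $\tilde u(t)=\int e^{-itx}u(x)\,dx$ and $\ell=\log n$. The symbol $\|\cdot\|$ denotes the norm of $L_2(dx)$, or of $L_2(dt/2\pi)$ for Fourier transforms. Let $\Pi_T$ be the projection onto frequencies $|t|\le T$, and put $B(T)=\|f-\Pi_Tf\|^2$. Constants $c,C$ may change from line to line.

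**Definition 1.** Fix an integer $\nu\ge1$ and let $F_\alpha(t)=(1+\alpha|t|^{2\nu}e^{t^2})^{-1}$. The *SPeD estimator* for a sample of size $m$ is $f_m^\alpha(x)=m^{-1}\sum_j\varphi_\alpha(x-Y_j)$, where $\tilde\varphi_\alpha(t)=F_\alpha(t)e^{t^2/2}$. Its *oracle risk* and *risk curve* are
$$M_m(f)=\inf_{\alpha>0}\operatorname{MISE}(\alpha,m),\qquad R(\alpha,m)=\operatorname{MISE}(\alpha,m)-\|f\|^2 .$$

By Plancherel's identity,
$$\operatorname{MISE}(\alpha,m)=\|(1-F_\alpha)\tilde f\|^2+m^{-1}\big(\|\varphi_\alpha\|^2-\|F_\alpha\tilde f\|^2\big).\tag{1.1}$$
Thus $M_m(f)$ is nonincreasing in $m$ and continuous in $f\in L_2$.

**Proposition 1.** *Let $f$ be a square-integrable density.*

*(i) Let $0<\eta\le\frac12$ and define $T_\alpha>0$ by $F_\alpha(T_\alpha)=\eta$. Then*
$$\operatorname{MISE}(\alpha,m)\ge(1-\eta)^2B(T_\alpha)+c\eta^2\frac{e^{T_\alpha^2}}{mT_\alpha}\mathbf 1\{T_\alpha\ge1\}.$$

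*(ii) $\operatorname{MISE}(\alpha,m)\ge c_f\min(\alpha,1)^2$ for some $c_f>0$.*

*(iii) $\|\varphi_\alpha\|^2\le C/\alpha$ for $\alpha\le1$. If $T\ge1$ and $\alpha T^{2\nu}e^{T^2}=\zeta\le1$, then $\|\varphi_\alpha\|^2\le\zeta^{-2}e^{T^2}/T$.*

*Proof.* (i) The filter $F_\alpha$ decreases in $|t|$. So the first term of (1.1) is at least $(1-\eta)^2B(T_\alpha)$, and the second is at least $\eta^2(\pi m)^{-1}\int_0^{T_\alpha}(e^{t^2}-1)\,dt$.

(ii) Integrate the squared bias over an interval $[t_1,2t_1]$ on which $|\tilde f|\ge\frac12$.

(iii) For the first bound use $F_\alpha^2e^{t^2}\le\min\{e^{t^2},(4\alpha|t|^{2\nu})^{-1}\}$. For the second use $F_\alpha\le1$ on $[0,T]$ and $F_\alpha\le\zeta^{-1}e^{T^2-t^2}$ beyond $T$. ∎

## 2. Estimators That Use the Tails

### 2.1 Sub-Gaussian Tails

For $\tau>0$, put $S=1+\tau^2$ and define $\theta>0$ by $\cosh\theta=1+\tau^{-2}$. For $\gamma<2$ let
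$$\psi_\tau(\gamma)=1+\cosh\theta-\cosh\theta\,\frac{\tanh(\theta-\gamma\theta/2)}{\tanh(\theta/2)}.$$
This function is increasing and strictly convex, with $\psi_\tau(0)=0$ and $\psi_\tau(1)=1$. Hence
$$\kappa(\tau):=\frac1{\psi_\tau'(0)}=\frac{2\cosh\theta\,\tanh(\theta/2)}{\theta}=\frac{2\coth\theta}{\tau^2\theta}>1.\tag{2.1}$$

Let $\mathsf h_k$ be the orthonormal Hermite functions. They satisfy $|\mathsf h_k|\le1$ and, for $|z|<1$, Mehler's formula
$$\sum_{k\ge0}z^k\mathsf h_k(x)\mathsf h_k(y)=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big\{-\frac{(1+z^2)(x^2+y^2)-4zxy}{2(1-z^2)}\Big\}.$$
Define orthonormal bases $e_k(x)=\sqrt{c_1}\,\mathsf h_k(c_1x)$ and $e_k^*(y)=\sqrt{c_2}\,\mathsf h_k(c_2y)$, where
$$c_1^2=\cosh\theta\,\tanh(\theta/2),\qquad c_2^2=\big(1-\tfrac1{2S}\big)\tanh(\theta/2).$$
Since $(1-\frac1{2S})\cosh\theta=\cosh^2(\theta/2)$, we have $c_1c_2=\sinh(\theta/2)$. Mehler's formula with $z=e^{-\theta/2}$ then gives, for an explicit constant $C_\tau$,
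$$e^{-x^2/2\tau^2}g(y-x)e^{y^2/4S}=C_\tau\sum_{k\ge0}e^{-k\theta/2}e_k(x)e_k^*(y).\tag{2.2}$$

**Definition 2.** Let
$$a_k(t)=\int e^{-itx-x^2/2\tau^2}e_k(x)\,dx,\qquad Z_k(y)=C_\tau^{-1}e^{k\theta/2}e^{y^2/4S}e_k^*(y).$$
The *Hermite estimator* of the characteristic function, with parameter $\tau$, is
$$\hat\chi_n(t)=\sum_{k\le\ell/\theta}a_k(t)\,\frac1n\sum_{j=1}^nZ_k(Y_j).$$
We write $\check\chi_n(t)$ for its projection onto the closed unit disc.

**Proposition 2.** *Suppose $\mathbb Ee^{X^2/2\tau^2}\le A$, where $X$ need not have a density. For $0<\gamma\le1$ and all $t$,*
$$\mathbb E|\hat\chi_n(t)-\mathbb Ee^{-itX}|^2\le C(\tau,\gamma,A)\,n^{-\gamma}e^{\psi_\tau(\gamma)t^2}.$$

The case $\gamma=1$ is the usual bound $e^{t^2}/n$. Small $\gamma$ shows that the estimator is accurate nearly up to $t^2=\kappa(\tau)\log n$.

### 2.2 Unknown Tails

Let $\xi$ have the logistic pdf $\mu(x)=\frac\pi4\operatorname{sech}^2(\pi x/2)$. Then $\mathbb E|\xi|=2\log2/\pi<\frac12$ and $\mathbb E\xi^2=\frac13$.

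Let $0<\eta\le\frac18$. Let $\lambda$ be bounded, even and nondecreasing on $[0,\infty)$, with $0\le\lambda(y)\le y^2/2+|y|$. Define
$$\Gamma^\lambda(T)=\frac{\sin\pi\eta}{\pi\eta}\,\mathbb E\lambda(T\xi),\qquad V(T)=T^{-1}e^{T^2-\Gamma^\lambda(T)}.$$
The next result allows observations in the tails to receive a large weight, in exchange for dividing the variance by $e^{\Gamma^\lambda(T)}$.

**Proposition 3.** *We have $0<(\log V)'(T)\le2T$ for $T\ge2$. For $T\ge4$ there are real functions $k_{T,y}$ in the range of $\Pi_T$, depending only on $T,y,\lambda,\eta$, such that*
$$\|k_{T,y}\|^2\le16\,\eta^{-1-4/\eta}e^{\lambda(y)}V(T),\qquad\|\mathbb Ek_{T,Y}-\Pi_Tf\|\le\eta\sqrt{B(T)}$$
*for every square-integrable density $f$.*

We estimate the weight from one half of the sample and apply it to the other.

**Definition 3.** Let $\eta=(\log\ell)^{-1/2}$, with $n$ large enough that $\eta\le\frac18$, and let $N=\lfloor n/2\rfloor$. The *tail-weighted estimator* $\hat f_n$ is computed as follows.

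1. Set $\lambda=-(1-\eta)\log\hat H$, where
$$\hat H(y)=\min\Big\{1,\ \max\Big(\frac{\ell+\#\{j\le N:|Y_j|\ge|y|\}}N,\ \mathbb P(|E|\ge|y|)\Big)\Big\}.$$
2. Let $\mathcal T=\{4,4+1/\ell,4+2/\ell,\dots\}\cap[4,2\sqrt\ell]$. For $T\in\mathcal T$ put
$$\hat f_{(T)}=\frac1{n-N}\sum_{j>N}k_{T,Y_j},\qquad\rho(T)=\eta^{-2-2/\eta}\sqrt{\ell V(T)/n}.$$
3. Let $\hat T$ be the smallest $T\in\mathcal T$ such that $\|(I-\Pi_T)\hat f_{(U)}\|\le\rho(U)/\eta$ for all $U\in\mathcal T$ with $U\ge T$. Return $\hat f_n=\hat f_{(\hat T)}$.

This $\lambda$ is admissible, because Jensen's inequality gives
$$\mathbb P(|E|\ge|y|)=e^{-y^2/2}\,\mathbb Ee^{-|yE|}\ge e^{-y^2/2-|y|}.\tag{2.3}$$

## 3. Theory

Fix $C_0\ge2$. Let $\mathcal G(\tau)$ be the class of distributions with $\mathbb P(|X|\ge x)\le C_0e^{-x^2/2\tau^2}$ for all $x\ge0$. Say that $X$ has *tail index* $\tau$ if $-\log\mathbb P(|X|\ge x)\sim x^2/2\tau^2$.

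**Theorem 1.** *Let $\tau,\kappa>0$ and $m=\lfloor n^\kappa\rfloor$.*

*(i) Suppose $\kappa<\kappa(\tau)$. There are $\delta>0$, estimators $\check f_n$ and criteria $\check R_n$, depending on $\tau$ and $\kappa$, such that uniformly over square-integrable densities in $\mathcal G(\tau)$,*
$$\mathbb E\|\check f_n-f\|^2\le(1+o(1))M_m(f)+O(n^{-\delta}),$$
$$\mathbb E\sup_{\alpha\ge1/m}|\check R_n(\alpha,m)-R(\alpha,m)|=O(n^{-\delta}).$$

*(ii) Suppose $\kappa>\kappa(\tau)$. For any estimators $\bar f_n$ there is a fixed bounded density $f\in\mathcal G(\tau)$, with tail index $\tau$, such that*
$$\limsup_{n\to\infty}\frac{\mathbb E\|\bar f_n-f\|^2}{M_m(f)+1/\log n}=\infty.$$
*For any statistics $\bar R_n$, and $\alpha=(\log m)/m$,*
$$\liminf_{n\to\infty}\sup_{f\in\mathcal G(\tau)\cap L_2}\mathbb P\big(|\bar R_n-R(\alpha,m)|>1/\log n\big)\ge\tfrac12 .$$

*(iii) Let $0<\varepsilon<1$. There are estimators and criteria, not depending on $\tau$, that satisfy both bounds in (i) with $\kappa=(1-\varepsilon)\kappa(\tau)$ at each fixed square-integrable density having a tail index $\tau\in(0,\infty)$.*

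The penalty $(\log m)/m$ and the precision $1/\log n$ are those of Kent's consistency theorem for normal errors.

**Example 1 (Finite smoothness).** We have $\kappa(3)\approx1.09$, $\kappa(1)\approx1.75$ and $\kappa(\frac12)\approx3.56$. Suppose $f$ has tail index $\tau$ and $B(T)\sim cT^{-2k}$ for some $k>0$. Then $M_m(f)\sim c(\log m)^{-k}$. The lower bound follows from Proposition 1(i), and the upper bound from taking $\alpha=m^{-1+\delta}$ with $\delta$ small. So the ratio of the risk of $\check f_n$ to the oracle risk at the *same* sample size can be brought arbitrarily close to $\kappa(\tau)^{-k}$, or below.

For normal mixtures the oracle risk is itself polynomially small, and the remainder in Theorem 1 matters. The same construction gives their minimax exponent.

**Theorem 2.** *Fix $s,\tau_0>0$, and let $\mathcal M$ consist of the densities $\mathrm N(0,s^2)*G$ with $G\in\mathcal G(\tau_0)$. Put $\beta=s^2/(1+s^2)$ and $\cosh\theta=1+(1+s^2)/\tau_0^2$. Then*
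$$\inf_{\bar f_n}\sup_{f\in\mathcal M}\mathbb E\|\bar f_n-f\|^2=n^{-\gamma+o(1)},$$
*where*
$$\gamma=2-\frac2\theta\operatorname{artanh}\Big[\Big(1+\frac{1-\beta}{\cosh\theta}\Big)\tanh\frac\theta2\Big]>\beta .$$
*Every estimator $n^{-1}\sum_jK_n(x-Y_j)$ with nonrandom $K_n\in L_2$ has maximum risk at least $n^{-\beta+o(1)}$ over $\mathcal M$.*

For $s=\tau_0=1$, the exponent rises from $\beta=0.5$ to $\gamma\approx0.67$.

We turn to the estimator of Definition 3. Put $H(y)=\mathbb P(|Y|\ge|y|)$ and
$$\Gamma_n(T)=\mathbb E\min\{-\log H(T\xi),\ \log n\}.$$
Thus $e^{-\Gamma_n(T)}$ is a geometric mean of the tail probabilities of $Y$ at scale $T$, truncated at $1/n$. The function $\Gamma_n$ is nondecreasing.

**Theorem 3.** *There are a universal $n_0$ and a universal sequence $\varepsilon_n\to0$ such that, for all $n\ge n_0$ and every square-integrable density $f$,*
$$\mathbb E\|\hat f_n-f\|^2\le(1+\varepsilon_n)\inf_{T\ge4}\Big\{B(T)+(\log n)^{1+\varepsilon_n}\,\frac{e^{T^2-(1-\varepsilon_n)\Gamma_n(T)}}{nT}\Big\}.$$

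**Corollary 1.** *Fix a square-integrable density $f$ and $0<\varepsilon<\frac13$, and let $T_n^2=(\frac13-\varepsilon)\log n$. If the positive integers $m_n$ satisfy*
$$\log(m_n/n)\le(1-\varepsilon)\Gamma_n(T_n)-(1+\varepsilon)\log\log n,$$
*then*
$$\limsup_{n\to\infty}\ \mathbb E\|\hat f_n-f\|^2/M_{m_n}(f)\le1.\tag{3.1}$$
*In particular, if $f\in\mathcal G(\tau)$, then (3.1) holds with $m_n=\lfloor n^{1+1/(20(1+\tau^2))}\rfloor$.*

The last statement covers every finite normal mixture, and so every target in Kent's simulations.

For heavier tails the bound is sharp. Let $\Lambda:[0,\infty)\to[0,\infty)$ be nondecreasing and regularly varying at infinity with index $r\in[0,2)$, and assume $\liminf_{x\to\infty}\Lambda(x)/\log x>0$. Let $\mathcal F_\Lambda$ be the class of square-integrable densities with $-\log\mathbb P(|X|\ge x)\ge(1-o(1))\Lambda(x)$. Put
$$G_n=3^{-r/2}\,\mathbb E|\xi|^r\,\Lambda\big(\sqrt{\log n}\big).$$

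**Theorem 4.** *Let $\varepsilon>0$, and let $m_n$ be positive integers.*

*(i) If $m_n\le ne^{(1-\varepsilon)G_n}/\log n$, then (3.1) holds for every $f\in\mathcal F_\Lambda$.*

*(ii) If $m_n\ge ne^{(1+\varepsilon)G_n}/\log n$, then for any estimators $\bar f_n$ there is a fixed $f\in\mathcal F_\Lambda$ with $\limsup_n\mathbb E\|\bar f_n-f\|^2/M_{m_n}(f)=\infty$.*

**Example 2 (Power and exponential tails).** For $\Lambda(x)=p\log(1+x)$, the threshold is $m=n(\log n)^{p/2-1+o(1)}$. For $\Lambda(x)=ax$, it is
$$m=n\exp\Big\{\Big(\frac{2a\log2}{\pi\sqrt3}+o(1)\Big)\sqrt{\log n}\Big\}.$$

**Remark 1 (Scope).** The estimators above are not SPeD estimators, and they need not be nonnegative. For sub-Gaussian tails we have not determined the best exponent for which (3.1) holds with no remainder. It lies between the exponent of Corollary 1 and $\kappa(\tau)$. The estimator in Theorem 2 uses $s$ and $\tau_0$. The sequence $\varepsilon_n$ in Theorem 3 tends to zero very slowly, and we make no claim about performance in small samples.

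## 4. Appendix

### 4.1 Proofs of Results

*Proof of Proposition 2.* Integrating (2.2) against $e_k^*(y)$ gives
$$\mathbb EZ_k(Y)=\mathbb E[e^{X^2/2\tau^2}e_k(X)]=:u_k,\qquad |u_k|\le C.$$
By Lemma 1, the $a_k(t)$ decay geometrically in $k$. So the expansion $e^{-itx-x^2/2\tau^2}=\sum_ka_k(t)e_k(x)$ converges uniformly in $x$, and $\mathbb Ee^{-itX}=\sum_ka_k(t)u_k$. By Cauchy–Schwarz, the squared bias is at most
$$C\Big(\sum_{k>\ell/\theta}|a_k(t)|\Big)^2\le Cn^{-\gamma}\sum_ke^{\gamma\theta k}|a_k(t)|^2 .$$

Since $x^2/\tau^2+(y-x)^2\ge y^2/S$,
$$h(y)=\mathbb Eg(y-X)\le Ae^{-y^2/2S}.\tag{4.1}$$
The $e_k^*$ are orthonormal, so the variance is at most $Cn^{-1}\sum_{k\le\ell/\theta}e^{k\theta}|a_k(t)|^2$. In this range $e^{k\theta}/n\le(e^{k\theta}/n)^\gamma$. Lemma 1(i) now bounds both terms. ∎

*Proof of Theorem 1.* We let $\delta>0$ decrease from line to line.

**Part (i).** Choose $\tau'>\tau$ and $\kappa'$ with $\kappa<\kappa'<\kappa(\tau')$. Use the Hermite estimator with parameter $\tau'$, and put $T^2=\kappa'\ell$. By (2.1), $\kappa'\psi_{\tau'}(\gamma)<\gamma$ for small $\gamma>0$. Proposition 2 therefore gives
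$$\mathbb E\int_{-T}^T|\check\chi_n-\tilde f|^2\,dt=O(n^{-\delta})\tag{4.2}$$
uniformly over $\mathcal G(\tau)$. Let $\check f_n$ have Fourier transform $\check\chi_n\mathbf 1_{[-T,T]}$. Its risk is $B(T)+O(n^{-\delta})$.

Fix $\eta$ in Proposition 1(i). If $T_\alpha\le T$, then $B(T)\le B(T_\alpha)$. If $T_\alpha>T$, then $|\tilde f|\le1$ and $\kappa<\kappa'$ give, for large $n$,
$$B(T)\le B(T_\alpha)+T_\alpha/\pi\le B(T_\alpha)+c\eta^2e^{T_\alpha^2}/(mT_\alpha).$$
In both cases $B(T)\le(1-\eta)^{-2}\operatorname{MISE}(\alpha,m)$. Since $\eta$ is arbitrary, the first bound follows.

Next define
$$\check R_n(\alpha,m)=\frac{\|\varphi_\alpha\|^2}m+\frac1{2\pi}\int_{-T}^T\Big[\Big(1-\frac1m\Big)F_\alpha^2-2F_\alpha\Big]|\check\chi_n|^2\,dt .$$
By (1.1), $R(\alpha,m)$ is the same expression with $\tilde f$ in place of $\check\chi_n$ and the integral taken over $\mathbb R$. For $\alpha\ge1/m$, the difference is at most
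$$C\int_{-T}^T|\check\chi_n-\tilde f|\,dt+Cme^{-T^2}.$$
Now apply (4.2).

**Part (ii).** Let $f_0$ be the $\mathrm N(0,\tau^2)$ pdf, and let $k$ be the smallest odd integer with $k\ge\ell/\theta$. In the notation of Lemma 3, take $u_n=\ell^{-1/8}e_k$. Then $\Delta_n=u_nf_0$ is odd, and $\tilde\Delta_n=c\,\ell^{-1/8}a_k$. Lemma 1(ii) with $\beta=0$ gives $D_n\ge c\,\ell^{-3/4}$.

Integrating (2.2) against $e_k(x)$ gives
$$g*(e_kf_0)(y)=Ce^{-k\theta/2}e^{-y^2/4S}e_k^*(y),\qquad\text{so}\qquad\int\frac{(g*(e_kf_0))^2}{g*f_0}=Ce^{-k\theta}.\tag{4.3}$$
Hence $x_n\to0$.

Choose $\kappa(\tau)<\kappa'<\kappa''<\kappa$ and put $T^2=\kappa'\ell$. For $\gamma<0$, Lemma 1(i) gives $|a_k(t)|^2\le Cn^{-\gamma}e^{\psi_\tau(\gamma)t^2}$, with $\psi_\tau(\gamma)<0$. By (2.1), $\kappa'\psi_\tau(\gamma)<\gamma$ when $\gamma<0$ is close to zero. Therefore $\|\Delta_n-\Pi_T\Delta_n\|=O(n^{-\delta})$. For each $u\in\mathcal U_0$, also $\|f_u-\Pi_Tf_u\|=O(n^{-\delta})$.

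If $\alpha\le n^{-\kappa''}$, then $1-F_\alpha=O(n^{-\delta})$ on $[-T,T]$. So the bias of SPeD is $O(n^{-\delta})$ at both $f_u$ and $f_u+\Delta_n$. At $\alpha=n^{-\kappa''}$ its variance is $O(n^{-\delta})$, by Proposition 1(iii). Lemma 3 thus applies with $L_n(u)=M_m(f_u)+1/\ell$. Every $f_u$ lies between $f_0/2$ and $3f_0/2$, which proves the first claim.

Now take $\alpha=(\log m)/m$. At both $f_0$ and $f_0+\Delta_n$, (1.1) gives
$$R(\alpha,m)=\|\varphi_\alpha\|^2/m-\|f\|^2+O(n^{-\delta}).$$
Since $\Delta_n$ is orthogonal to $f_0$, the two values differ by $D_n+O(n^{-\delta})$, which exceeds $2/\ell$ for large $n$. The total variation distance between the two laws of the sample tends to zero, because $x_n\to0$. The second claim follows.

**Part (iii).** We have
$$H(y)\ge\mathbb P(|X|\ge\tau^2y/S)\,\mathbb P(E\ge y/S).$$
Together with (4.1), applied with $\tau'\downarrow\tau$, this gives $-\log H(y)\sim y^2/2S$.

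Let $Y^*$ be the $\lceil\sqrt n\rceil$th largest of the $|Y_j|$, and put $\hat\tau^2=((Y^*)^2/\ell-1)_+$. Choose $w>1$ with $w^{-7}>1-\varepsilon$. By Chernoff's binomial bounds, $\tau/w<\hat\tau<w\tau$ outside an event of probability $O(n^{-1})$.

Let $\bar\tau$ be the smallest integer power of $w$ that is at least $\max(w\hat\tau,1/\ell)$. Use the construction of Part (i) with parameter $\bar\tau$ and $T^2=\kappa(\bar\tau)\ell/w$.

On the good event, $\bar\tau$ takes one of at most three fixed values in $(\tau,w^3\tau)$, and (4.2) holds for each of them. By (2.1), $\tau^2\kappa(\tau)$ is increasing, so $T^2\ge w^{-7}\kappa(\tau)\ell$. The argument of Part (i) then applies. On the bad event, $T\le C\ell^{3/2}$ and $|\check\chi_n|\le1$, so both errors are $O(\ell^{3/2})$. ∎

*Proof of Theorem 2.* Divide the observations by $\sigma=\sqrt{1+s^2}$. They become a variable in $\mathcal G(\tau)$, where $\tau=\tau_0/\sigma$, plus a standard normal error. If $\chi$ is the characteristic function of that variable, then $\tilde f(t/\sigma)=e^{-\beta t^2/2}\chi(t)$. The stated $\gamma$ solves $\psi_\tau(\gamma)=\beta$, and $\gamma>\beta$ by strict convexity.

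For $0<\gamma'<\gamma$, choose $\tau'>\tau$ with $\psi_{\tau'}(\gamma')<\beta$, and replace $\chi$ by the Hermite estimator with parameter $\tau'$. By Proposition 2, the risk is at most
$$Cn^{-\gamma'}\int e^{(\psi_{\tau'}(\gamma')-\beta)t^2}\,dt=O(n^{-\gamma'}).$$

For the lower bound, take the rescaled mixing densities $f_0$ and $(1+ae_k)f_0$, with $f_0$ and $k$ as in the previous proof and $a$ a small constant. By (4.3), the chi-squared divergence for one observation is at most $1/(4n)$. By Lemma 1(ii), the squared distance between the two targets is at least $c\,\ell^{-1/2}n^{-\gamma}$. Le Cam's two-point inequality gives the lower bound.

Finally, let $f$ be the $\mathrm N(0,s^2)$ pdf. Minimizing the MISE over $\tilde K_n(t)$ separately at each $t$ leaves at least
$$\frac1{4\pi}\int\min\big\{e^{-s^2t^2},\ (e^{t^2}-1)/n\big\}\,dt=n^{-\beta+o(1)}.\qquad∎$$

*Proof of Proposition 3.* Write $\Gamma=\Gamma^\lambda$. It is nondecreasing, and $\Gamma(T)\le T^2/6+T/2$. Differentiate $\int\lambda(y)\mu(y/T)\,dy/T$ and use $-x\mu'(x)\ge0$ to get
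$$\Gamma'(T)\le\frac1T\int\Big(\frac{T^2x^2}2+T|x|\Big)(-x\mu'(x))\,dx=\frac{3T}2\,\mathbb E\xi^2+2\,\mathbb E|\xi|\le\frac T2+1.$$
This proves the claims about $V$.

**One frequency band.** Fix $U\ge2$, and put $v=(1-\eta)U$ and $J=((1-2\eta)U,U]$. Lemma 2 gives a bounded analytic function $W$ on $-U<\operatorname{Im}z<0$ with $|W|^2=e^\lambda$ on the real line and $|W|=1$ on the lower edge. Because $\mu$ is symmetric and unimodal, $\mathbb E\lambda(x+U\xi)\ge\mathbb E\lambda(U\xi)$ for every $x$. Hence
$$|W(x-iv)|^2\ge e^{\eta\Gamma(U)}\quad\text{for all }x.$$

Set
$$t_0=U-\frac{\Gamma(U)}{2U}+\frac{2\log(1/\eta)}{\eta U}.$$
For a function $Q(t)$, define $\mathcal LQ\in L_2(J)$ in two stages.

1. Multiply by $e^{tv}\mathbf 1\{t\le t_0\}$.
2. Invert the Fourier transform, divide by $W(x-iv)$, transform again, multiply by $e^{t^2/2-tv}$, and restrict to $J$.

The interval $J$ is centered at $v$, so the second stage has operator norm at most
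$$\omega=\exp\{U^2/2-Uv-\eta\Gamma(U)/2\}.$$

Let $u\in L_2$ and $d=g*u$. The function $d$ is entire, and $d(\cdot-ib)$ has transform $e^{tb-t^2/2}\tilde u(t)$, so $\|d(\cdot-ib)\|\le e^{b^2/2}\|u\|$. Let $Q_u$ be the transform of $Wd$ on the real line. By Lemma 2, $e^{tv}Q_u$ is the transform of $(Wd)(\cdot-iv)$, and $\|e^{tU}Q_u\|\le e^{U^2/2}\|u\|$.

Without the indicator in the first stage, $\mathcal LQ_u$ would therefore equal $\tilde u$ on $J$. The omitted part has norm at most $e^{-\eta Ut_0}\|e^{tU}Q_u\|$. By the choice of $t_0$,
$$\|\mathcal LQ_u-\tilde u\|_{L_2(J)}\le\omega\,e^{-\eta Ut_0+U^2/2}\|u\|=\eta^2\|u\|.\tag{4.4}$$

For a single observation, put $Q^y(t)=W(y)e^{-ity}$. Then $\mathbb E\mathcal LQ^Y=\mathcal LQ_f$, and
$$\|\mathcal LQ^y\|^2\le\omega^2e^{\lambda(y)}\frac{e^{2t_0v}}{4\pi v}\le\eta^{-4/\eta}e^{\lambda(y)}V(U).\tag{4.5}$$

**All bands.** Apply this construction with $U=T,(1-2\eta)T,(1-2\eta)^2T,\dots$, as long as $U>T/2$. There are at most $1/\eta$ bands. On the remaining part of $[0,T/2]$, use $e^{t^2/2-ity}$ for an observation $y$ and $\tilde u(t)$ for a function $u$. The former has squared norm at most $Te^{T^2/4}/4\pi\le V(T)$.

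Extend to $[-T,0]$ by Hermitian symmetry, and set everything to zero outside $[-T,T]$. We obtain real functions $k^0_{T,y}$ and a linear operator $A$ on real $L_2$, with values in the range of $\Pi_T$, such that $\mathbb Ek^0_{T,Y}=Af$. By (4.4), (4.5) and the monotonicity of $V$,
$$\|A-\Pi_T\|\le(2\eta^3)^{1/2}\le\eta/2,\qquad\|k^0_{T,y}\|^2\le4\eta^{-1-4/\eta}e^{\lambda(y)}V(T).$$

The restriction $A_0$ of $A$ to the range of $\Pi_T$ is thus invertible, with $\|A_0^{-1}\|\le2$. Put $k_{T,y}=A_0^{-1}k^0_{T,y}$. Then
$$\mathbb Ek_{T,Y}-\Pi_Tf=A_0^{-1}(A-\Pi_T)(f-\Pi_Tf),$$
and both bounds follow. ∎

*Proof of Theorem 3.* All constants in this proof are universal.

**The weights.** Symmetry and unimodality of $g$ give $H(y)\ge\mathbb P(|E|\ge|y|)$. Apply Bernstein's inequality at the $N$ points where $H=j/N$, and use monotonicity between them. With probability at least $1-n^{-9}$,
$$c(H+\ell/n)\le\hat H\le C(H+\ell/n)\quad\text{everywhere}.$$
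Condition on the first half of the sample and on this event. The variable $H(Y)$ is uniform, so $\mathbb Ee^{\lambda(Y)}\le C/\eta$. Always $e^\lambda\le n/\ell$. Also
$$-\log\hat H\ge\Big(1-\frac{\log\ell}\ell\Big)\min(-\log H,\ell)-C,$$
and therefore
$$\Gamma^\lambda(T)\ge(1-C\eta)\Gamma_n(T)-C.\tag{4.6}$$

**The fluctuations.** We use Bernstein's inequality in a Hilbert space (Pinelis, 1994). The mean of $N'$ independent copies of $Z$, with $\|Z\|\le L$ and $\mathbb E\|Z\|^2\le\sigma^2$, lies within $C(\sigma\sqrt{x/N'}+Lx/N')$ of $\mathbb EZ$ with probability at least $1-2e^{-x}$.

Take $x=10\ell$. By Proposition 3, the deviation of $\hat f_{(T)}$ is at most $C\eta\rho(T)\le\rho(T)$. Write $b=\sqrt B$. Outside an event of total probability at most $n^{-8}$, we have (4.6) and
$$\|\hat f_{(U)}-\Pi_Uf\|\le\rho(U)+\eta b(U)\quad\text{for all }U\in\mathcal T.\tag{4.7}$$

**The selection.** Work on the good event and fix $T\in\mathcal T$. Recall that $\rho$ increases and $b$ does not.

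If $\hat T\le T$, the selection rule with $U=T$ and (4.7) give $\|(\Pi_T-\Pi_{\hat T})f\|\le2\rho(T)/\eta+\eta b(T)$. Hence
$$b(\hat T)\le(1+\eta)b(T)+2\rho(T)/\eta .$$

If $\hat T>T$, the rule fails at the grid point preceding $\hat T$. So for some $U\ge\hat T$,
$$\rho(U)/\eta<(1+\eta)b(T)+\rho(U),$$
and hence $\rho(\hat T)\le2\eta b(T)$.

In either case, (4.7) at $\hat T$ yields
$$\|\hat f_n-f\|\le(1+\eta)b(\hat T)+\rho(\hat T)\le(1+3\eta)b(T)+4\rho(T)/\eta .$$
Squaring gives
$$\|\hat f_n-f\|^2\le(1+C\eta)B(T)+32\eta^{-7-4/\eta}\,\ell V(T)/n.\tag{4.8}$$
Since $\eta^{-7-4/\eta}=\ell^{o(1)}$, (4.6) puts this bound in the required form.

**Other values of $T$.** If $4\le T\le\sqrt{3\ell}$, round $T$ up to the grid. This changes $V$ by at most a factor of two.

By (2.3), $\Gamma_n(T)\le T^2/6+T/2$. So the variance term in the theorem is at least $T/n$ for all $T\ge4$, and is of larger order than $T$, uniformly, for $T>\sqrt{3\ell}$. In the latter range, use (4.8) at the grid point $4$ together with $B(4)\le B(T)+T/\pi$.

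Finally, $\|\hat f_n\|^2\le n^6$ always. The bad event thus contributes at most $2n^{-8}(n^6+B(T)+T/\pi)$, which is negligible. ∎

*Proof of Corollary 1.* Let $\mathcal V_n(T)$ denote the variance term in Theorem 3, and fix $\eta$ in Proposition 1(i).

If $T_\alpha\ge T_n$, use $T=T_\alpha$. Monotonicity of $\Gamma_n$ and the condition on $m_n$ give, for large $n$,
$$\mathcal V_n(T)\le\ell^{-\varepsilon/2}e^{T^2}/(m_nT).$$

If $T_\alpha<T_n$, use $T=T_n$. Then $B(T)\le B(T_\alpha)$ and $\mathcal V_n(T)\le n^{-2/3}$. Also $\alpha\ge T_n^{-2\nu}e^{-T_n^2}$, so Proposition 1(ii) gives $\operatorname{MISE}(\alpha,m_n)\ge n^{-2/3+\varepsilon}$.

In both cases, uniformly in $\alpha$,
$$B(T)+\mathcal V_n(T)\le\big((1-\eta)^{-2}+o(1)\big)\operatorname{MISE}(\alpha,m_n).$$
This proves (3.1).

If $f\in\mathcal G(\tau)$, then (4.1) with $\tau'\downarrow\tau$ gives $-\log H(y)\ge(1-o(1))y^2/2S$. By Fatou's lemma,
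$$\Gamma_n(T_n)\ge(1-o(1))\frac{T_n^2}{2S}\,\mathbb E\min(\xi^2,6).$$
From $\mathbb P(|\xi|>x)\le2e^{-\pi x}$ we get $\mathbb E\min(\xi^2,6)>0.33$. Since $0.33/6>1/20$, a small $\varepsilon$ suffices. ∎

*Proof of Theorem 4.* We use Potter's bound (Bingham, Goldie and Teugels, 1987): for $r<r'<2$ and large $T$, $\Lambda(Tx)\le C\Lambda(T)\max(1,x^{r'})$ for all $x\ge0$. Note also that $\Lambda(x)=o(x^2)$ and $\log\ell=O(G_n)$.

The class $\mathcal F_\Lambda$ is closed under convolution with a normal density. This follows from regular variation and the inequality
$$\mathbb P(|X+Z|\ge x)\le\mathbb P(|X|\ge(1-\delta)x)+\mathbb P(|Z|\ge\delta x).$$

**Part (i).** By the last remark, $-\log H\ge(1-o(1))\Lambda$. For $T^2\asymp\ell$, Fatou's lemma gives $\Gamma_n(T)\ge(1-o(1))\mathbb E|\xi|^r\Lambda(T)$. Now apply Corollary 1 with a sufficiently small value of its $\varepsilon$.

**Part (ii).** By monotonicity we may take $m=\lceil ne^{(1+\varepsilon)G_n}/\ell\rceil=n^{1+o(1)}$. Fix a small $\delta>0$, and put
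$$\lambda_0(x)=(1+\delta)\Lambda(|x|)+\log(1+|x|).$$
Let $f_0$ be the convolution of $\mathrm N(0,4)$ with the pdf proportional to $e^{-\lambda_0}$. Then $f_0\in\mathcal F_\Lambda$ and $|\tilde f_0|\le e^{-2t^2}$. Since $e^{-\lambda_0}$ is unimodal, $f_0\ge ce^{-\lambda_0}$.

Let $T^2=(\frac13+\delta)\ell$. By Potter's bound and dominated convergence,
$$\Gamma_0:=\mathbb E\lambda_0(T\xi)=(1+\delta+o(1))\,\mathbb E|\xi|^r\Lambda(T)+\log T.\tag{4.9}$$
Thus $\Gamma_0\to\infty$ and $\Gamma_0=o(\ell)$.

*An analytic perturbation.* On the strip $-\delta T<\operatorname{Im}z<T$, take $W$ from Lemma 2 with $|W|^2=e^{\lambda_0}$ on the upper edge and $|W|=1$ on the lower edge. Put $\varrho=\delta\Gamma_0/T^2$ and $I=\int e^{-2\varrho x^2}dx$, and define
$$P(z)=W(z)^{-1}\exp\Big\{-\varrho z^2-\frac{i(1+5\delta)\Gamma_0}{2T}\,z\Big\}.$$

Consider real $x$ with $|x|\le\varrho^{-1/2}=o(T)$. Apply the upper kernel bound of Lemma 2 with $U=(1+\delta)T$ and $\eta=\delta/(1+\delta)$, and use $\mu_U(y-x)\le e^{\pi|x|/U}\mu_U(y)$. For small $\delta$ and large $n$ this gives
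$$\log|W(x)|^2\le\frac2\pi\tan\Big(\frac{\pi\eta}2\Big)\big((1+\delta)^2+o(1)\big)\Gamma_0\le\delta(1+2\delta)\Gamma_0 .$$
Hence $p:=\|P\|^2$ satisfies $cIe^{-\delta(1+2\delta)\Gamma_0}\le p\le I$. In particular $p=n^{o(1)}$. On the two edges,
$$\|P(\cdot-i\delta T)\|^2=Ie^{(2\delta^3-\delta-5\delta^2)\Gamma_0}=o(p),$$
$$\int\frac{|P(x+iT)|^2}{f_0(x)}\,dx\le CIe^{(1+7\delta)\Gamma_0}\le p\,e^{(1+9\delta)\Gamma_0}.\tag{4.10}$$

By Lemma 2, the first bound shows that $\tilde P$ has energy $o(p)$ on $t>0$. The second shows that it has energy at most $Cpe^{-T^2+(1+9\delta)\Gamma_0}=o(p)$ on $t<-T/2$. So all but $o(p)$ of the energy of $\Phi(x)=e^{iTx}P(x)$ lies at frequencies in $[T/2,T]$.

Shifting the contour of integration gives
$$g*\Phi(y)=e^{-T^2/2}e^{iTy}\int g(y-x)P(x+iT)\,dx .$$
By Cauchy–Schwarz and (4.10),
$$\Big|\int\Phi\Big|^2\le\int\frac{|g*\Phi|^2}{g*f_0}\le e^{-T^2}\int\frac{|P(x+iT)|^2}{f_0(x)}\,dx\le p\,e^{-T^2+(1+9\delta)\Gamma_0}.\tag{4.11}$$

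Define
$$\Delta_n=a\Big(\operatorname{Re}\Phi-f_0\int\operatorname{Re}\Phi\Big),\qquad a^2p=\frac{\delta\ell}{4n}\,e^{T^2-(1+9\delta)\Gamma_0}.$$
Centering can only reduce the chi-squared integral. In the notation of Lemma 3 we therefore have
$$x_n\le\delta\ell/4,\qquad D_n\sim a^2p/2=n^{-2/3+\delta+o(1)},\qquad\|\Delta_n-\Pi_T\Delta_n\|^2=o(D_n).$$

Moreover $|\Phi|/f_0\le Ce^{\lambda_0(x)-\varrho x^2}$. This bound vanishes at infinity, and by Potter's bound it is at most $e^{O(\Gamma_0)}=n^{o(1)}$. Since $a$ is polynomially small, $u_n=\Delta_n/f_0$ lies in $\mathcal U$ for large $n$ and tends to zero uniformly.

*The oracle risks.* Let $u\in\mathcal U_0$. Then $\int t^{4\nu}e^{2t^2}|\tilde f_u|^2<\infty$, so the bias of SPeD at $f_u$ has norm $O(\alpha)$. Taking $\alpha=m^{-1/3}$ gives $M_m(f_u)=O(m^{-2/3})$. Hence $e^{2x_n}M_m(f_u)=o(D_n)$.

At $f_u+\Delta_n$, choose $\alpha$ so that $\alpha T^{2\nu}e^{T^2}=\zeta:=1/\log\ell$. The norm of the bias is at most
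$$O(\alpha)+\zeta\|\Delta_n\|+\|\Delta_n-\Pi_T\Delta_n\|=o(\sqrt{D_n}).$$
By Proposition 1(iii) and (4.9), the variance divided by $D_n$ is at most
$$C\zeta^{-2}\exp\{(1+9\delta)\Gamma_0-\log T-(1+\varepsilon)G_n\}=C\zeta^{-2}\exp\{-(\varepsilon-O(\delta)-o(1))G_n\}.$$
This tends to zero if $\delta$ is small enough. Lemma 3 with $L_n(u)=M_m(f_u)$ completes the proof. ∎

### 4.2 Lemmas

**Lemma 1.** *Let $a_k$ be as in Definition 2.*

*(i) For $\gamma<2$, $\ \sum_ke^{\gamma\theta k}|a_k(t)|^2\le C(\tau,\gamma)\,e^{\psi_\tau(\gamma)t^2}$.*

*(ii) If $0\le\beta<1$ and $\psi_\tau(\gamma)=\beta$, then $\int e^{-\beta t^2}|a_k(t)|^2dt\ge c\,(k+1)^{-1/2}e^{-\gamma\theta k}$.*

*Proof.* For $0<z<1$, write $\sum_kz^k|a_k(t)|^2$ as a double integral over $(x,x')$ using Mehler's formula. Put $x_\pm=(x\pm x')/\sqrt2$ and $w=(1-z)/(1+z)$. The integrand is
$$\frac{c_1}{\sqrt{\pi(1-z^2)}}\exp\Big\{-i\sqrt2\,tx_--\frac{(\tau^{-2}+c_1^2w)x_+^2+(\tau^{-2}+c_1^2/w)x_-^2}2\Big\}.$$
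With $q=e^{-2\theta}$, we have $c_1^2\tau^2=\coth\theta=(1+q)/(1-q)$. The Gaussian integrals give
$$\sum_kz^k|a_k(t)|^2=\frac{C\,e^{\Psi(z)t^2}}{\sqrt{1-q^2z^2}},\qquad\Psi(z)=\frac{\tau^2(1-q)(z-1)}{2(1+qz)}.$$
The right side is analytic for $|z|<1/q$, so the identity holds throughout that disc. Since $\tau^2\sinh\theta=\coth(\theta/2)$,
$$\Psi(e^{\gamma\theta})=\coth(\theta/2)\,\frac{\sinh(\gamma\theta/2)}{\cosh(\theta-\gamma\theta/2)}=\psi_\tau(\gamma).$$
This proves (i).

For (ii), put $z_0=e^{\gamma\theta}$, so that $\beta-\Psi(z)=c(1-z/z_0)/(1+qz)$. Integrating in $t$ gives, for $0<z<z_0$,
$$\sum_kz^k\int e^{-\beta t^2}|a_k(t)|^2dt=C(1-qz)^{-1/2}(1-z/z_0)^{-1/2}.$$
Both factors have positive Taylor coefficients. The $k$th coefficient of the second is at least $c(k+1)^{-1/2}z_0^{-k}$. ∎

**Lemma 2.** *Consider a horizontal strip of width $U$, and let $\mu_U(x)=\mu(x/U)/U$.*

*(i) Let $\lambda\ge0$ be continuous almost everywhere and of at most polynomial growth. There is an analytic $W$ on the strip with $0\le\log|W|^2\le\sup\lambda$, whose boundary values satisfy $|W|^2=e^\lambda$ almost everywhere on one chosen edge and $|W|=1$ on the other. At distance $\eta U$ from the latter edge, $\log|W|^2=K*\lambda$, where*
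$$\frac{\sin\pi\eta}\pi\,\mu_U\le K\le\frac2\pi\tan\Big(\frac{\pi\eta}2\Big)\mu_U .$$

*(ii) Suppose the closed strip contains the real line, and $P$ is analytic inside it with bounded $L_2$ norms on horizontal lines. Then $P(\cdot+ib)$ has Fourier transform $e^{-tb}\tilde P(t)$ on every line of the closed strip, with boundary values used on the edges.*

*Proof.* Part (ii) is the Paley–Wiener theorem for a strip. For (i), let $2\operatorname{Re}\log W$ be the Poisson integral of the boundary data. The Poisson kernel is
$$K(x)=\frac1{2U}\,\frac{\sin\pi\eta}{\cosh(\pi x/U)+\cos\pi\eta}.$$
The bounds follow from $(y+1)\cos^2(\pi\eta/2)\le y+\cos\pi\eta\le y+1$ for $y\ge1$. ∎

The last lemma turns a sequence of two-point bounds into a bound at one fixed density.

Let $f_0$ be a positive pdf with $|\tilde f_0(t)|\le e^{-at^2}$ for some $a>0$. Let $\mathcal U$ be the set of continuous $u:\mathbb R\to[-\frac12,\frac12]$ that have a limit as $|x|\to\infty$ and satisfy $\int uf_0=0$. Put $f_u=(1+u)f_0$.

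Let $\mathcal U_0$ consist of those $u\in\mathcal U$ with $\|u\|_\infty<\frac12$ that equal a constant plus a function with a smooth, compactly supported Fourier transform. In the supremum norm, $\mathcal U$ is complete and $\mathcal U_0$ is dense. For $u\in\mathcal U_0$ and $a'<a$, we have $|\tilde f_u(t)|\le Ce^{-a't^2}$.

**Lemma 3.** *Let $L_n$ be positive continuous functions on $\mathcal U$. Let $u_n\in\mathcal U$ satisfy $\|u_n\|_\infty\to0$, and put*
$$\Delta_n=u_nf_0,\qquad D_n=\|\Delta_n\|^2,\qquad x_n=n\int\frac{(g*\Delta_n)^2}{g*f_0}.$$
*Suppose that $L_n(u+u_n)+e^{2x_n}L_n(u)=o(D_n)$ for each $u\in\mathcal U_0$. Then for any estimators $\bar f_n$ there is $u\in\mathcal U$ with*
$$\limsup_n\ \mathbb E_u\|\bar f_n-f_u\|^2/L_n(u)=\infty .$$

*Proof.* Otherwise $\mathcal U$ is the union over integers $K$ of the sets
$$\{u:\ \mathbb E_u\|\bar f_n-f_u\|^2\le KL_n(u)\text{ for all }n\ge K\}.$$
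These sets are closed, by Fatou's lemma. By Baire's theorem one of them has an interior point $u\in\mathcal U_0$, and it then contains $u+u_n$ for all large $n$.

Let $A_n=\{\|\bar f_n-f_u\|\ge\sqrt{D_n}/2\}$. Markov's inequality gives
$$\mathbb P_u(A_n)\le4KL_n(u)/D_n,\qquad\mathbb P_{u+u_n}(A_n^c)\le4KL_n(u+u_n)/D_n\to0 .$$
Since $f_u\ge f_0/2$, the likelihood ratio of the two samples has second moment at most $(1+2x_n/n)^n\le e^{2x_n}$ under $\mathbb P_u$. Thus
$$\mathbb P_{u+u_n}(A_n)^2\le e^{2x_n}\mathbb P_u(A_n)\to0,$$
which is a contradiction. ∎
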